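# Near-Optimal Bayesian Ambiguity Sets Beyond Joint Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta (2019) proved that an ellipsoid of dimension-free radius $z_{1-\epsilon}$ is an asymptotically optimal Bayesian ambiguity set for constraints that are concave in the unknown parameter. Credible regions, by contrast, need radius of order $\sqrt d$. We extend this theorem to constraints that are only concave in each of $k$ blocks of the parameter separately. For $k$ independent blocks of large dimension $n$, the optimal radius is $\sqrt k\,z_{1-\epsilon}^{1/k}\,n^{1/2-1/(2k)}$. This formula is asymptotically exact for $k\le2$ and correct within a factor $1.45$ for every $k$. For arbitrary block dimensions and Fisher information, we determine the optimal radius up to a factor depending only on $k$. Dependence between blocks enters through a single semidefinite program. We also construct relative-entropy sets that are valid for every finite data set and attain the optimal order.

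*Key words:* distributionally robust optimization, Bayesian statistics, separate concavity

## 1. Introduction

A decision $x$ must often satisfy a constraint $g(\theta,x)\le0$ whose parameter $\theta\in\mathbb R^d$ is known only through data. Distributionally robust optimization (DRO) imposes the constraint for all $\theta$ in an ambiguity set. The set should be large enough to make robust decisions feasible with posterior probability $1-\epsilon$, and otherwise as small as possible.

Gupta (2019, Thm. 7) solved this problem for large samples when $g$ is concave in $\theta$. Measured in posterior standard deviations, the optimal set is a ball whose radius is the normal quantile $z_{1-\epsilon}$. He also showed that credible regions need radius of order $\sqrt d$, and argued that without concavity this size is unavoidable.

Concavity typically fails once a model has two sources of randomness. If demand and supply are independent, with unknown probability vectors $\theta_1$ and $\theta_2$, an expected cost is bilinear in $(\theta_1,\theta_2)$. Dimension-free sets are then unsafe. For independent standard normal $\theta_1,\theta_2\in\mathbb R^n$, the constraint $\theta_1^T\theta_2\le\Gamma^2/2$ holds on the ball of radius $\Gamma$, yet it fails with probability tending to $1/2$ as $n$ grows.

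Must such models return to credible regions? If not, how small can the set be? We answer these questions under the following assumption.

**Assumption 1.** *The parameter splits as $\theta=(\theta_1,\dots,\theta_k)$, with $\theta_j\in\mathbb R^{d_j}$ and $d_1\ge\dots\ge d_k\ge1$. For each $x$, the function $g(\cdot,x)$ is Borel, takes values in $[-\infty,\infty)$, and is concave in each block when the others are fixed.*

Let $\mathcal G_k$ be the class of such functions. Gupta's setting is $k=1$.

Other work also obtains sets smaller than confidence or credible regions. Lam (2019) and Duchi et al. (2021) calibrate divergence balls by empirical likelihood. Lam and Qian (2017), whose setting is closest to ours, treat several input distributions by linearizing a fixed performance measure. Linearization is not uniform over constraints, as the bilinear example shows. Petrik and Russel (2019) tailor Bayesian sets to a given Markov decision process. Belomestny et al. (2023) sharpen tail bounds for linear functions of a Dirichlet vector, and Katsevich (2023) extends the normal approximation of posteriors to $d^2\ll N$. We know of no earlier set that protects all of $\mathcal G_k$ with radius $o(\sqrt d)$, even for two equal blocks.

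Our upper bounds combine two older ideas. One is the counting argument behind Erdős's (1964) theorem on dense hypergraphs, also used in dependent random choice (Fox and Sudakov 2011). The other is Maurey's averaging argument (Pisier 1981). Our lower bounds use tensors of small spectral norm, as studied by Li et al. (2018). Our measure of dependence is a block version of weighted minimum trace factor analysis (Shapiro 1982).

Our contributions are as follows.

1. Under Gupta's statistical assumptions, we determine the order of the optimal radius for $\mathcal G_k$, for all block dimensions and every Fisher information matrix (Theorem 3).
2. For independent blocks, we obtain the exact leading constant when $k=2$ or when one block is much larger than the others.
3. We construct sets that are valid at every sample size (Theorems 1 and 2) and show that they are near-optimal for discrete distributions (Corollary 1).

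### 1.1. Notations

We write $|y|$ for the Euclidean norm and $\|y\|_M=(y^TM^{-1}y)^{1/2}$. The standard Gaussian measure is $\gamma$, the normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Throughout, $0<\epsilon<1/2$ and $z=z_{1-\epsilon}=\Phi^{-1}(1-\epsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Proofs of the theorems and the corollary are in the Appendix.

## 2. Model Setup and Background

The parameter space $\Theta\subseteq\mathbb R^d$ is convex with nonempty interior. Simplices are expressed in affine coordinates. Given $N$ observations, let $\Pi$ be the posterior, with mean $\mu_N$ and covariance $\Sigma_N$. Define
$$\mathcal E(\Gamma)=\{\theta\in\Theta:\|\theta-\mu_N\|_{\Sigma_N}\le\Gamma\}.$$
The *radius* of a set is the least $\Gamma$ for which it lies in $\mathcal E(\Gamma)$. This is the measure of size in Gupta's definition of near-optimality. We apply his posterior feasibility guarantee to the larger class $\mathcal G_k$.

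**Definition 1.** A set $\mathcal P\subseteq\Theta$ is *safe* at level $\epsilon$ if, for all $g\in\mathcal G_k$ and all $x$,
$$\sup_{\theta\in\mathcal P}g(\theta,x)\le0\quad\Longrightarrow\quad\Pi(g(\theta,x)\le0)\ge1-\epsilon .$$

Call a Borel set *block-convex* if fixing all blocks but one always leaves a convex section.

**Lemma 1.** *A set is safe at level $\epsilon$ if and only if it meets every block-convex $A\subseteq\Theta$ with $\Pi(A)>\epsilon$.*

Indeed, each set $\{g(\cdot,x)>0\}$ is block-convex. Conversely, a block-convex $A$ arises in this way from the function equal to $1$ on $A$ and $-\infty$ elsewhere. Safe sets are thus a block version of weak $\epsilon$-nets (Alon et al. 1992).

### 2.1. Examples

**Example 1 (Several discrete sources).** Let $\xi_1,\dots,\xi_k$ be independent, where $\xi_j$ takes $d_j+1$ known values with unknown probabilities $\theta_j$. They may be demands in different periods or inputs to a simulation. Expectations and probabilities are affine in each $\theta_j$. Conditional value at risk is a minimum of expectations, so it is concave in each $\theta_j$. Upper bounds on these quantities belong to $\mathcal G_k$, but are generally not jointly concave. Independent Dirichlet priors give independent Dirichlet posteriors.

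**Example 2 (Mixtures with unknown components).** Let asset returns follow a mixture with unknown weights and unknown component means. Expected portfolio return is bilinear in these two blocks, which are generally dependent under the posterior.

## 3. Constructing Bayesian Ambiguity Sets

### 3.1. A General Construction

A convex set that contains $L$ posterior draws also contains their average, which is more concentrated than a single draw. We can therefore shrink the set for one block if we protect the remaining blocks at a smaller risk level. This exchange is favorable because, for light-tailed posteriors, size depends only logarithmically on that level.

Choose integers $L_2,\dots,L_k\ge1$ and define
$$\epsilon_k=\epsilon,\qquad \epsilon_{j-1}=\tfrac12\,\epsilon_j^{L_j}\quad(j=k,\dots,2).\tag{1}$$

**Theorem 1.** *Suppose $\Theta=\prod_j\Theta_j$ and $\Pi=\bigotimes_j\Pi_j$. Let $\mathcal P_j\subseteq\Theta_j$ be Borel sets such that:*

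1. *for $j\ge2$, a convex combination of $L_j$ independent draws from $\Pi_j$, possibly with random weights, lies in $\mathcal P_j$ with probability at least $1-\epsilon_{j-1}$;*
2. *$\mathcal P_1$ is compact and convex, and $\Pi_1(v^T\theta_1>\max_{u\in\mathcal P_1}v^Tu)\le\epsilon_1$ for all $v$.*

*Then $\mathcal P_1\times\dots\times\mathcal P_k$ is safe at level $\epsilon$.*

Condition 2 is the criterion for concave constraints of Bertsimas et al. (2018) and Gupta (2019, Thm. 1).

### 3.2. Ambiguity Sets for Several Discrete Distributions

In Example 1, let $\Pi_j$ be Dirichlet with positive parameters $\tau_{ji}$, $1\le i\le d_j+1$. Put $\tau_{j0}=\sum_i\tau_{ji}$ and $\mu_{ji}=\tau_{ji}/\tau_{j0}$. Define
$$\mathcal P^{KL}=\Big\{\theta:\ 2\tau_{j0}\sum_i\mu_{ji}\log\frac{\mu_{ji}}{\theta_{ji}}\le r_j^2,\quad j=1,\dots,k\Big\},$$
where $r_1=\sqrt{2\log(1/\epsilon_1)}$ and, for $j\ge2$,
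$$r_j=\frac{\sqrt{\nu_j}+\sqrt{2\log(1/\epsilon_{j-1})}}{\sqrt{L_j}},\qquad \nu_j=d_j+\sum_i\min\Big\{1,\frac1{6L_j\tau_{ji}}\Big\}.$$

**Theorem 2.** *For every data set, $\mathcal P^{KL}$ is safe at level $\epsilon$.*

For instance, take $k=2$, $d_1=d_2=1000$, uniform priors, $\epsilon=0.1$ and $L_2=18$. Then $r_1^2<85$ and $r_2^2<94$ for every data set. The usual chi-square calibration puts each threshold above $1000$.

**Remark 1.** The set $\mathcal P^{KL}$ has the same form as standard relative-entropy sets, so an existing model needs only new thresholds. For either choice of thresholds, maximizing a function in $\mathcal G_k$ may be a nonconvex problem.

## 4. Asymptotics and Relative Size

We now allow dependence between blocks. We use the Bernstein–von Mises property, which is part of Gupta's Assumption 3.

**Assumption 2.** *Let $\Sigma\succ0$ be the inverse Fisher information at the true parameter. As $N\to\infty$, the posterior law of $\sqrt N(\theta-\mu_N)$ converges to $\mathcal N(0,\Sigma)$ in total variation, and $N\Sigma_N\to\Sigma$, both in probability.*

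### 4.1. The Asymptotically Optimal Radius

Two quantities govern the radius. The first measures interaction between blocks:
$$\rho_m=(z^2d_2\cdots d_m)^{1/m},\qquad \rho=\max_{1\le m\le k}\rho_m,$$
where $\rho_1=z^2$. Put $\hat d_1=\rho$ and $\hat d_j=\min\{d_j,\rho\}$ for $j\ge2$.

The second measures dependence:
$$\Delta=\min\{\operatorname{tr}(\Sigma^{-1}(\Sigma-D)):\ D\text{ block diagonal},\ 0\preceq D\preceq\Sigma\}.\tag{2}$$
It vanishes exactly when $\Sigma$ is block diagonal.

**Theorem 3.** *Under Assumptions 1 and 2, there are numbers $z\le\underline\Gamma\le\overline\Gamma$, depending only on $\epsilon$, $\Sigma$ and the block dimensions, with the following property. For every $0<\kappa<1$, with probability tending to one as $N\to\infty$:*

1. *$\mathcal E((1+\kappa)\overline\Gamma)$ is safe at level $\epsilon$;*
2. *no subset of $\mathcal E((1-\kappa)\underline\Gamma)$, convex or not, is safe at level $\epsilon$.*

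*The two numbers coincide for all but countably many $\epsilon$, and satisfy the following.*

*(a) If $k=1$, then $\underline\Gamma=\overline\Gamma=z$.*

*(b) For all $k$, all block dimensions, all $\Sigma$ and all $\epsilon\le0.1$,*
$$c(\Delta+\rho)\le\underline\Gamma^2\le\overline\Gamma^2\le C\Big(\Delta+\sum_j\hat d_j\Big)\le C(\Delta+k\rho).$$
*If $\Delta=0$, then also $\underline\Gamma^2\ge c\max_j j\hat d_j$.*

*(c) Fix $k\ge2$ and $\epsilon<1/2$. Along any sequence of models with $d_k/\rho\to\infty$,*
$$(1-o(1))\max\big\{\sqrt\Delta,\ \beta^{-1/k}\sqrt{k\rho}\big\}\le\underline\Gamma\le\overline\Gamma\le\sqrt\Delta+(1+o(1))\sqrt{k\rho}.$$
*Here $\beta=1$ if $k=2$, and $\beta=\sum_j\sqrt{d_j/d_1}\le k$ otherwise.*

Part (a) recovers Gupta's radius. To read part (c), take independent blocks with $d_2=\dots=d_k=n\to\infty$. The upper bound becomes
$$(1+o(1))\,\sqrt k\;z^{1/k}\,n^{\frac12-\frac1{2k}},\tag{3}$$
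however large $d_1$ is. This is the exact optimal radius if $k=2$ or $d_1/n\to\infty$. In all cases it is asymptotically within a factor $k^{1/k}\le3^{1/3}<1.45$ of optimal. Part (b) shows that the same order holds uniformly in $k$ and $\epsilon\le0.1$ whenever $n\ge z^2$.

When dependence dominates in part (c), that is, when $\Delta/\rho\to\infty$, the optimal radius is $(1+o(1))\sqrt\Delta$.

**Remark 2.** For $k=1$, Gupta also proves that his ellipsoid is asymptotically smallest under inclusion among convex safe sets. That statement cannot extend to $k\ge2$. Take two independent standard normal blocks of dimension $n$. By Theorem 1 with $L_2=1$, a ball of radius $z_{1-\epsilon/2}$ times a $(1-\epsilon/2)$-credible ball is safe, in either order. The intersection of these two safe sets has bounded radius, so it is unsafe for large $n$. We therefore compare radii.

### 4.2. Near-Optimal Sets for Discrete Distributions

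**Corollary 1.** *In Example 1, let all prior parameters be at least one and let the dimensions vary as in Theorem 3(c). Put*
$$\rho'=(2\log(1/\epsilon)\,d_2\cdots d_k)^{1/k},\qquad L_j=\lceil d_j/\rho'\rceil.$$
*Then $r_j^2=(1+o(1))\rho'$ for all $j$, uniformly over data sets.*

*Suppose also that the data are i.i.d. and the true probabilities are positive. If first $N$ and then the dimensions tend to infinity, the radius of $\mathcal P^{KL}$ exceeds that of any safe set by a factor of at most*
$$(1+o(1))\Big(\beta\,\frac{\sqrt{2\log(1/\epsilon)}}{z}\Big)^{1/k}.$$

Apart from $\beta$, this is the $k$-th root of the constant in Gupta's Theorem 9. It is below $1.3$ for $k=2$ and $\epsilon=0.1$.

### 4.3. Sub-optimality of Credible Regions

Asymptotically, a credible region has radius at least $(\chi^2_{d,1-\epsilon})^{1/2}$ (Gupta 2019, Thm. 10). For $k$ independent blocks of dimension $n$, this exceeds (3) by a factor $(1+o(1))(\sqrt n/z)^{1/k}$.

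More generally, fix $k$ and $\epsilon\le0.1$. Then $\rho=O(d^{1-1/k})$. By Theorem 3(b), the credible ellipsoid has optimal order if and only if $\Delta$ is of order $d$.

## 5. Conclusion

The advantage of Bayesian ambiguity sets over credible regions survives the loss of joint concavity. With $k$ independent blocks of equal size, the optimal radius grows with exponent $1/2-1/(2k)$ in the dimension. The further cost of dependence is measured by (2).

We have not determined the leading constant for three or more blocks of comparable size, or when $\Delta$ and $\rho$ are comparable. The sharp dependence on $k$ for general dimensions and covariances also remains open.

## Appendix: Proofs

### A.1. Finite-Sample Constructions

**Lemma 2.** *Let $\pi,\sigma$ be laws on $\mathbb R^n$ such that $\sigma(K)\ge\psi(\pi(K))$ for all convex Borel $K$, where $\psi$ is convex and strictly increasing on $[0,1]$. Let $\nu$ be a law on $\mathbb R^{n'}$. Let $A\subseteq\mathbb R^n\times\mathbb R^{n'}$ be Borel, with convex sections $A^y=\{u:(u,y)\in A\}$ and $(\pi\otimes\nu)(A)>a$.*

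*If $\sigma(B)\ge1-\psi(a)/2$ and $\psi(a)>0$, then for some $u\in B$ the section $A_u=\{y:(u,y)\in A\}$ satisfies $\nu(A_u)>\psi(a)/2$.*

*Proof.* By Fubini's theorem and Jensen's inequality,
$$\int\nu(A_u)\,d\sigma(u)=\int\sigma(A^y)\,d\nu(y)\ge\psi\big((\pi\otimes\nu)(A)\big)>\psi(a).$$
The complement of $B$ contributes at most $\psi(a)/2$ to the left side. □

**Proof of Theorem 1.** Let $\sigma_j$ be the law of the convex combination in condition 1. If all $L_j$ draws lie in a convex set $K$, so does the combination. Hence $\sigma_j(K)\ge\Pi_j(K)^{L_j}$.

Let $A$ be block-convex with $\Pi(A)>\epsilon$. Sections of $A$ are block-convex, so we may apply Lemma 2 for $j=k,\dots,2$ in turn, with $\psi(a)=a^{L_j}$ and $B=\mathcal P_j$. This gives points $u_j\in\mathcal P_j$ such that the convex set
$$K=\{u:(u,u_2,\dots,u_k)\in A\}$$
has $\Pi_1(K)>\epsilon_1$.

Choose a compact subset of $K$ with probability above $\epsilon_1$. Its convex hull is compact and lies in $K$. If the hull missed $\mathcal P_1$, strict separation would contradict condition 2. Thus $A$ meets $\prod_j\mathcal P_j$, and Lemma 1 applies. □

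**Proof of Theorem 2.** Gupta (2019, Thms. 1 and 5) shows that, for a Dirichlet law, the set $\{\tau_0\sum_i\mu_i\log(\mu_i/\theta_i)\le\log(1/\epsilon_1)\}$ satisfies condition 2 of Theorem 1. It remains to check condition 1. Fix $j\ge2$ and write $L,\tau_i,\mu_i$ for its parameters.

Take $L$ independent vectors with independent $\mathrm{Gamma}(\tau_i,1)$ coordinates. Normalizing each one gives $L$ independent posterior draws. Normalizing their sum gives a convex combination $\vartheta$ of these draws, and $\vartheta$ is Dirichlet with parameters $\alpha_i=L\tau_i$.

Put $\alpha_0=\sum_i\alpha_i$ and $J=\sum_i\alpha_i\log(\mu_i/\vartheta_i)$. For $0<\lambda<1$, the Dirichlet integral gives
$$\log\mathbb Ee^{\lambda J}=\sum_iH(\alpha_i)-H(\alpha_0),\qquad H(a)=\int_{(1-\lambda)a}^a(\log s-\Psi(s))\,ds,$$
where $\Psi$ is the digamma function. We use the classical bounds (see Alzer 1997)
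$$\frac1{2s}\le\log s-\Psi(s)\le\frac1{2s}+\min\Big\{\frac1{2s},\frac1{12s^2}\Big\}.$$
Apply the lower bound to $H(\alpha_0)$ and the upper bound to the other $d_j+1$ terms. Since $-\log(1-\lambda)\le\lambda/(1-\lambda)$,
$$\log\mathbb Ee^{\lambda J}\le\frac{\nu_j\lambda}{2(1-\lambda)}.$$
For $y>\nu_j$, Markov's inequality with $1-\lambda=\sqrt{\nu_j/y}$ yields
$$\mathbb P(2J>y)\le\exp\big(-(\sqrt y-\sqrt{\nu_j})^2/2\big).$$
At $y=L_jr_j^2$ the right side equals $\epsilon_{j-1}$, which proves condition 1. □

### A.2. Upper Bounds in the Gaussian Limit

In Sections A.2 and A.3 the posterior is $\mathcal N(0,\Sigma)$ on $\mathbb R^d$. Put $E(r)=\{\|\theta\|_\Sigma\le r\}$ and
$$\Gamma(\epsilon)=\inf\{r:E(r)\text{ is safe at level }\epsilon\}.$$
This function is finite and nonincreasing. Half-spaces show that $\Gamma(\epsilon)\ge z$. For $k=1$, separation gives equality.

We use three known facts about a standard Gaussian vector $X$.

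- **(G1)** If $f$ is convex and integrable, then $\mathbb P(f(X)\le\mathbb Ef(X))\ge1/2$ (Kwapień 1994).
- **(G2)** If $f$ is also 1-Lipschitz, then $\mathbb P(f(X)>\mathbb Ef(X)+s)\le\bar\Phi(s)$ for $s\ge0$. This follows from (G1) and Gaussian isoperimetry (Ledoux and Talagrand 1991).
- **(G3)** If $\gamma(K)=\bar\Phi(a)$, then $\gamma(K+h)\ge\bar\Phi(a+|h|)$ (Kuelbs and Li 1998).

Call $t\ge1$ *admissible* for $q>0$ if $t\le\exp((t^2-1)q^2/2)$. Every $t\ge1$ is admissible when $q\ge1$, and every sufficiently large $t$ is admissible for a given $q>0$. The next lemma is a small-measure counterpart of the dilation inequality of Landau and Shepp (1970).

**Lemma 3.** *If $t$ is admissible for $q$, there is a strictly increasing affine function $\psi$ with $\psi(\bar\Phi(q))=\bar\Phi(tq)$ and $\gamma(tK)\ge\psi(\gamma(K))$ for all convex $K$.*

*Proof.* Boundaries of convex sets are null, so assume $K$ is closed. If $\gamma(K)\ge1/2$, then $0\in K$ and $\gamma(tK)\ge\gamma(K)$.

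If $\gamma(K)=\bar\Phi(a)$ with $0<a<\infty$, separation shows that the point $u\in K$ nearest the origin has $|u|\le a$. By convexity, $tK\supseteq K+(t-1)u$. Fact (G3) then gives $\gamma(tK)\ge\bar\Phi(ta)$.

Thus $\gamma(tK)\ge h(\gamma(K))$, where $h(p)=\Phi(t\Phi^{-1}(p))$ on $[0,1/2]$ and $h(p)=p$ on $[1/2,1]$. On $(0,1/2)$ the derivative
$$h'(p)=t\exp\big(-(t^2-1)\Phi^{-1}(p)^2/2\big)$$
is nondecreasing. Let $\psi$ be the tangent to $h$ at $\bar\Phi(q)$. It lies below $h$ on $[0,1/2]$ by convexity. By admissibility its slope is at most one, so it also lies below $h$ on $[1/2,1]$. □

**Lemma 4.** *Let $1\le m\le k$, $0<\eta<\epsilon$ and $q_m=z_{1-\epsilon+\eta}$. For $j=m,\dots,2$, choose $t_j$ admissible for $q_j$ and define*
$$\bar\Phi(q_{j-1})=\tfrac12\bar\Phi(t_jq_j),\qquad b_j=\frac{\sqrt{d_j}+q_{j-1}}{t_j}.$$
*Put $b_1=q_1$. Then*
$$\Gamma(\epsilon)\le\Big(\Delta+\sum_{j>m}d_j\Big)^{1/2}+z_{1-\eta}+\Big(\sum_{j\le m}b_j^2\Big)^{1/2}.\tag{4}$$
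*Moreover,*
$$t_j^2q_j^2\le q_{j-1}^2\le t_j^2q_j^2+2.\tag{5}$$

*Proof.* Inequality (5) holds because $e^{s^2/2}\bar\Phi(s)$ is decreasing and $2\log2<2$.

Take a minimizer of (2), set its blocks $j>m$ to zero, and call the result $D'$. A deleted block has rank at most $d_j$ and is dominated by $\Sigma$. Hence
$$\operatorname{tr}(\Sigma^{-1}(\Sigma-D'))\le\Delta':=\Delta+\sum_{j>m}d_j.$$
Write $\theta=W+(D')^{1/2}X$, with $W\sim\mathcal N(0,\Sigma-D')$ independent of $X$. The covariance of $\Sigma^{-1/2}W$ is at most $I$ and has trace at most $\Delta'$. By (G2),
$$\mathbb P\big(\|W\|_\Sigma>\sqrt{\Delta'}+z_{1-\eta}\big)\le\eta.$$

Let $A$ be block-convex with probability above $\epsilon$. By Fubini's theorem, there is a $w$ with $\|w\|_\Sigma\le\sqrt{\Delta'}+z_{1-\eta}$ such that
$$A'=\{u:w+(D')^{1/2}u\in A\}$$
has $\gamma(A')>\epsilon-\eta=\bar\Phi(q_m)$. The set $A'$ is block-convex and depends only on the first $m$ blocks. We discard the others.

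For $j=m,\dots,2$, apply Lemma 2 with $\pi=\gamma$, $\sigma=\mathcal N(0,t_j^{-2}I)$, the function $\psi$ of Lemma 3, and $B$ the ball of radius $b_j$. By (G2), $\sigma(B)\ge1-\bar\Phi(q_{j-1})$, as required. Each step fixes a point $u_j$ with $|u_j|\le b_j$ and leaves a section of measure above $\bar\Phi(q_{j-1})$.

The last section is convex with measure above $\bar\Phi(q_1)$, so it contains a point $u_1$ with $|u_1|\le b_1$. Finally, $D'\preceq\Sigma$ gives $\|(D')^{1/2}u\|_\Sigma\le|u|$. The point $w+(D')^{1/2}u\in A$ therefore has norm at most the right side of (4). □

### A.3. Lower Bounds in the Gaussian Limit

**Lemma 5.** $\Gamma(\epsilon)^2\ge\Delta-C(1/2-\epsilon)^{-3/2}$.

*Proof.* Problem (2) is strictly feasible. Semidefinite duality gives
$$d-\Delta=\min\{\operatorname{tr}(M\Sigma):\ M\succeq0,\ M_{jj}\succeq(\Sigma^{-1})_{jj}\text{ for all }j\}.$$
For an optimal $M$, put $Q=\Sigma^{-1}-M$ and $Y=\theta^TQ\theta$. Since $Q_{jj}\preceq0$, the function $Y$ is concave in each block. Also $Y\le\|\theta\|_\Sigma^2$ and $\mathbb EY=\Delta$. With $\eta=(1/2-\epsilon)/2$, it therefore suffices to prove
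$$\mathbb P(Y\ge\Delta-C\eta^{-3/2})\ge1/2-\eta>\epsilon.\tag{6}$$

Diagonalize $Y=\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$ and $\lambda_i\le1$. Split $Y=Y_+-Y_-$ according to the signs of the $\lambda_i$, and let $s^2=\operatorname{Var}Y_+$. If $s>0$, the Berry–Esseen theorem puts $Y_+$ within Kolmogorov distance $C_0/s$ of a normal variable with the same mean and variance. Here $C_0$ is absolute, because $\lambda_i^3\le\lambda_i^2$ for positive $\lambda_i$.

If $s\ge C_0/\eta$, replace $Y_+$ by this normal variable, taken independent of $Y_-$. This changes $\mathbb P(Y\ge\Delta)$ by at most $\eta$. The new variable is a concave function of a Gaussian vector and has mean $\Delta$, so (G1) gives (6).

If $s<C_0/\eta$, Chebyshev's inequality gives $\mathbb P(Y_+<\mathbb EY_+-C_0\eta^{-3/2})\le\eta$. Fact (G1) gives $\mathbb P(Y_-\le\mathbb EY_-)\ge1/2$, and (6) follows again. □

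For a multilinear form $T$, let $\|T\|$ be its maximum over tuples of unit vectors.

**Lemma 6.** *Let $0<\eta\le1/2$ and $m\le k$. Suppose $n_j:=d_j-\lfloor\Delta/\eta\rfloor\ge1$ for $j\le m$. Let $T$ be a multilinear form on $\prod_{j\le m}\mathbb R^{n_j}$ with $\|T\|\le1$. If $s>0$ and $\mathbb P(T(X)>s)>\epsilon$ for standard Gaussian $X$, then*
$$\Gamma(\epsilon)^2\ge(1-\eta)\,m\,s^{2/m}.$$

*Proof.* Let $D$ solve (2). At most $\lfloor\Delta/\eta\rfloor$ eigenvalues of $\Sigma^{-1/2}(\Sigma-D)\Sigma^{-1/2}$ exceed $\eta$. There is thus a subspace $F$, of codimension at most $\lfloor\Delta/\eta\rfloor$, on which $v^TDv\ge(1-\eta)v^T\Sigma v$.

For each $j\le m$, choose $n_j$ vectors in $F$ that are supported on block $j$ and orthonormal for $D$. Let $U$ have all these vectors as rows. Then $UDU^T=I$. The row space lies in $F$, so $U\Sigma U^T\preceq I/(1-\eta)$. Consequently $|U\theta|^2\le\|\theta\|_\Sigma^2/(1-\eta)$, and the arithmetic–geometric mean inequality gives
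$$|T(U\theta)|\le\Big(\frac{\|\theta\|_\Sigma^2}{(1-\eta)m}\Big)^{m/2}.\tag{7}$$

In law, $U\theta=UW+X$, where $W\sim\mathcal N(0,\Sigma-D)$ is independent of $X$. Condition on $W$ and remove the shifts one block at a time. Given the other blocks, $T$ is a univariate normal variable, and centering it cannot increase the probability that its absolute value exceeds $s$. Therefore
$$\mathbb P(|T(U\theta)|>s)\ge\mathbb P(|T(X)|>s)>2\epsilon,$$
where the last step uses the symmetry of $T(X)$.

One of the two block-convex sets $\{\pm T(U\theta)>s\}$ thus has probability above $\epsilon$. By (7), all its points satisfy $\|\theta\|_\Sigma^2>(1-\eta)ms^{2/m}$. □

**Lemma 7.** *Let $m\ge2$ and $n_1\ge\dots\ge n_m\ge1$. In each case below, there is a form $T$ with $\|T\|\le1$ and $\mathbb P(T(X)>s)>\epsilon$.*

1. *$z\ge1$ and $s=z\sqrt{n_2\cdots n_m}\,/(6m\cdot256^m)$.*
2. *The values $m$, $\epsilon$ and $z'\in(0,z)$ are fixed, $n_m$ is sufficiently large, and $s=z'\sqrt{n_2\cdots n_m}/\beta'$. Here $\beta'=1$ for $m=2$, and $\beta'=\sum_j\sqrt{n_j/n_1}$ otherwise.*

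*Proof.* Let $G$ be a form with independent standard normal coefficients, independent of $X$. Put $S=\sum_j\sqrt{n_j}$ and $P=\prod_j\sqrt{n_j}$.

For $a_j\in[-1,1]$, induction gives $1-\prod_ja_j\le\sum_j(1-a_j)$. On tuples of unit vectors, the increments of $G$ therefore have variance at most those of $u\mapsto\sum_jX_j^Tu_j$. The Sudakov–Fernique comparison gives $\mathbb E\|G\|\le S$. By (G2),
$$\mathbb P(\|G\|>S+y)\le\bar\Phi(y).\tag{8}$$

Given $G,X_2,\dots,X_m$, the variable $G(X)$ is centered normal with standard deviation $V=|G(\cdot,X_2,\dots,X_m)|$. Unconditionally, $V$ has the law of a product of independent chi variables with $n_1,\dots,n_m$ degrees of freedom.

*Case 1.* By convexity, $\mathbb E(\chi_n^2/n)^{-1/4}\le\mathbb E|Z|^{-1/2}<2$, where $Z$ is standard normal. Markov's inequality gives $\mathbb P(V<256^{-m}P)\le8^{-m}$. By (8), $\mathbb P(\|G\|>3S)<1/8$.

Hence some realization of $G$ has $\|G\|\le3S$ and $\mathbb P(V\ge256^{-m}P\mid G)\ge3/4$. Take $T=G/(3S)$. Since $S\le m\sqrt{n_1}$,
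$$\mathbb P(T(X)>s)\ge\tfrac34\bar\Phi(z/2)\ge\tfrac34e^{3z^2/8}\,\bar\Phi(z)>\epsilon.$$

*Case 2.* For $m=2$, take $T(u,v)=\sum_{i\le n_2}u_iv_i$ and apply the central limit theorem.

For $m\ge3$, we have $V/P\to1$ in probability. By (8), we can choose realizations with $\|G\|\le(1+o(1))S$ for which $V\ge(1-o(1))P$ with conditional probability $1-o(1)$. Take $T=G/\|G\|$. Since $s=z'P/S$, the lower limit of $\mathbb P(T(X)>s)$ is at least $\bar\Phi(z')>\epsilon$. □

### A.4. Proofs of the Asymptotic Results

**Proof of Theorem 3.** Define
$$\overline\Gamma=\lim_{a\uparrow\epsilon}\Gamma(a),\qquad\underline\Gamma=\lim_{a\downarrow\epsilon}\Gamma(a).$$
By monotonicity, they agree for all but countably many $\epsilon$. Both are at least $z$, and both equal $z$ when $k=1$. This proves (a).

*Statements 1 and 2.* Choose $a<\epsilon$ with $\Gamma(a)<(1+\kappa/2)\overline\Gamma$. With probability tending to one, the total variation distance in Assumption 2 is below $\epsilon-a$. On this event, for every block-convex $A\subseteq\Theta$ with $\Pi(A)>\epsilon$, the block-convex set $\sqrt N(A-\mu_N)$ has Gaussian measure above $a$. It therefore meets $E((1+\kappa/2)\overline\Gamma)$. Since $N\Sigma_N\to\Sigma$, with probability tending to one every such $A$ meets $\mathcal E((1+\kappa)\overline\Gamma)$.

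Conversely, choose $a>\epsilon$ with $\Gamma(a)>(1-\kappa/2)\underline\Gamma$. Some block-convex set $A$ of Gaussian measure above $a$ misses $E((1-\kappa/2)\underline\Gamma)$. With probability tending to one, $(\mu_N+A/\sqrt N)\cap\Theta$ has posterior probability above $\epsilon$ and misses $\mathcal E((1-\kappa)\underline\Gamma)$. Lemma 1 gives both statements.

*Part (b).* The claimed bounds are continuous in $\epsilon$. It suffices to prove them for $\Gamma(\epsilon)$ with $\epsilon\le1/8$, where $z\ge1$.

For the upper bound, let $m$ be the largest index with $d_m\ge2\rho$, or $m=1$ if there is none. Apply Lemma 4 with $\eta=\epsilon/2$ and $t_j^2=d_j/\rho\ge2$. As in (5), $q_m^2\le z^2+2\le3z^2$. Inequality (5) also gives
$$q_j^2\ge2^{m-j},\qquad q_{j-1}^2\le t_j^2q_j^2(1+q_j^{-2}).$$
Therefore
$$q_1^2\le3e^2z^2\prod_{j=2}^m\frac{d_j}\rho\le3e^2\rho .$$
Each $b_j$ is at most $\sqrt\rho+q_1$, so $\sum_{j\le m}b_j^2\le Cm\rho=C\sum_{j\le m}\hat d_j$. Also $z_{1-\eta}^2\le3\rho$, and $d_j\le2\hat d_j$ for $j>m$. The upper bound now follows from (4).

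For the lower bound, Lemma 5 and $\Gamma(\epsilon)\ge1$ give $\Gamma(\epsilon)^2\ge c\Delta$. It remains to show $\Gamma(\epsilon)^2\ge c\rho$ when $\Delta\le\rho/4$. Choose $m^*$ with $\rho_{m^*}=\rho$. If $m^*=1$, then $\rho=z^2\le\Gamma(\epsilon)^2$. Otherwise
$$d_{m^*}=\rho^{m^*}/\rho_{m^*-1}^{\,m^*-1}\ge\rho.$$
With $\eta=1/2$, the integers in Lemma 6 then satisfy $n_j\ge d_j/2$ for $j\le m^*$. Lemma 6 and case 1 of Lemma 7 give $\Gamma(\epsilon)^2\ge cm^*\rho$.

If $\Delta=0$, then $n_j=d_j$, and we obtain $\Gamma(\epsilon)^2\ge cm\rho_m$ for every $m$. For $j\le m^*$ we have $j\hat d_j\le m^*\rho$. For $j>m^*$ we have $\rho_j^{\,j}=\rho^{m^*}d_{m^*+1}\cdots d_j\ge\hat d_j^{\,j}$. Hence $\Gamma(\epsilon)^2\ge c\max_jj\hat d_j$.

*Part (c).* Once $d_k>\rho$, the maximum defining $\rho$ is attained at $m=k$, since otherwise the next index would give a larger value. Thus
$$\rho=z^2\prod_{j=2}^k(d_j/\rho)\to\infty.$$
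Replacing $\epsilon$ by another fixed level $a$ preserves the hypothesis and eventually multiplies $\rho$ by $(z_{1-a}/z)^{2/k}$. It again suffices to bound $\Gamma(\epsilon)$.

Apply Lemma 4 with $m=k$, fixed $\eta$, and $t_j^2=d_j/\rho\to\infty$. These values are eventually admissible. By (5),
$$b_1=q_1=(1+o(1))\,q_k\prod_{j\ge2}t_j=(1+o(1))\,\frac{q_k}z\sqrt\rho.$$
For $j\ge2$ we have $b_j\le\sqrt\rho+q_1/t_j=(1+o(1))\sqrt\rho$. Also $z_{1-\eta}=o(\sqrt\rho)$. Since $q_k\to z$ as $\eta\downarrow0$, inequality (4) gives the upper bound.

Lemma 5 gives $\Gamma(\epsilon)^2\ge\Delta-o(\rho)$, which proves the lower bound for models with $\Delta\ge k\rho$. For the remaining models, $\Delta=o(d_k)$, so $n_j/d_j\to1$ in Lemma 6 for each fixed $\eta$. Lemma 6 and case 2 of Lemma 7 yield
$$\Gamma(\epsilon)^2\ge(1-o(1))(1-\eta)(z'/z)^{2/k}\,\beta^{-2/k}\,k\rho .$$
Let $\eta\downarrow0$ and $z'\uparrow z$, and combine this with the bound from Lemma 5. □

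**Proof of Corollary 1.** The ratio $\rho'/\rho$ is eventually constant, so $L_j\sim d_j/\rho'\to\infty$. By (1),
$$r_1^2\sim2\log(1/\epsilon)\prod_{j\ge2}L_j\sim\rho'.$$
For $j\ge2$, the bound $\tau_{ji}\ge1$ gives $\nu_j/d_j\to1$ uniformly over data sets. Also $2\log(1/\epsilon_{j-1})/L_j\le r_1^2/L_j=o(\rho')$. Hence $r_j^2\sim\rho'$.

Now fix the dimensions and let $N\to\infty$. Assumption 2 holds for this multinomial model, with $\Delta=0$. The $\mu_{ji}$ converge to positive limits, and Pinsker's inequality shows that the diameter of $\mathcal P^{KL}$ tends to zero. For independent Dirichlet blocks,
$$\|\theta-\mu_N\|_{\Sigma_N}^2=\sum_j(\tau_{j0}+1)\sum_i\frac{(\theta_{ji}-\mu_{ji})^2}{\mu_{ji}}.$$
A second-order expansion of the relative entropy bounds this by $(1+o(1))\sum_jr_j^2$, uniformly on $\mathcal P^{KL}$. In the stated order of limits, the radius of $\mathcal P^{KL}$ is therefore at most $(1+o(1))\sqrt{k\rho'}$. Dividing by the lower bound in Theorem 3(c) gives the result. □
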